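\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\fedavg}{\texttt{FedAvg}}

\title{The Minimax Complexity of Federated Optimization\\ Beyond Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated algorithms such as Federated Average (\fedavg) let clients take many stochastic gradient steps between two rounds of communication. For smooth convex losses and identical clients, it is known that no such algorithm beats the better of two trivial baselines by more than logarithmic factors. The optimal rate under finer regularity assumptions has remained open, even for identical clients and a Lipschitz Hessian.

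We determine the minimax error for a convex total loss that has smoothness of any order $p>1$ up to kinks of a given size, under both first-order and second-order heterogeneity. Our upper and lower bounds agree up to a factor $O(\log^2N)$, where $N$ is the number of clients, and the lower bound holds for all randomized algorithms. As a special case, we close the gap left by Woodworth, Bullins, Shamir and Srebro for losses with a Lipschitz Hessian. With $N$ identical clients that each make $n$ gradient calls, about $(N^pn)^{1/(3p+1)}$ rounds are necessary and sufficient for a linear speedup. The optimal method reduces noise by querying gradients far from its iterates and interpolating. It needs no smoothness of the individual sample losses.
\end{abstract}

\section{Introduction}

In federated learning, many clients train one model while their data stay in place. Communication is the scarce resource. \fedavg{} \cite{mmr17} saves it by letting each of $N$ clients take $K$ stochastic gradient steps in each of $R$ rounds. The main task of the theory is to say how many rounds these local steps can save.

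Most analyses assume a Lipschitz gradient and nothing else. For convex losses and identical clients, the answer under this assumption is negative. Woodworth, Bullins, Shamir and Srebro \cite{wbss21} showed that, up to logarithmic factors, the best algorithm is one of two baselines. The first takes no local steps and uses large minibatches. The second uses a single client and never communicates.

A Lipschitz gradient is often a poor description of the loss, for two opposite reasons. First, a loss built from ReLU or hinge functions may have kinks. This led Li, Song, Tao and Zhang \cite{lstz22} to analyze \fedavg{} under \emph{semi-smoothness}, which adds a first-order error term to the smoothness inequality. Second, averaging over data often makes the expected loss much smoother than the assumption says, and then local steps do help \cite{ym20}. However, even for a Lipschitz Hessian, the upper bound of \cite{ym20} and the lower bound of \cite{wbss21} differ by polynomial factors. Heterogeneous clients widen the gap \cite{pgz24}. This leads to our question:
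\begin{quote}
\begin{center}
{\it What is the smallest error that any federated algorithm can guarantee, given the regularity of the loss and the heterogeneity of the clients?}
\end{center}
\end{quote}

There are two obstacles to an optimal algorithm. Gradient noise pushes the local iterates around, and on a non-quadratic loss this drift creates a bias that averaging does not remove. Acceleration then magnifies every bias. We address the first obstacle by estimating gradient differences from distant queries, so that their noise is proportional to the distance travelled. We address the second by checking each local run at one random point, which makes the momentum update unbiased.

\paragraph{Our Contributions}
\begin{itemize}
\item We determine the minimax error for convex total losses as a function of the size of the kinks, smoothness of any order, two kinds of heterogeneity, and the noise (Theorem~\ref{thm:main}). The client losses may be non-convex and non-smooth. The upper bound has no logarithmic factors.
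\item For identical clients and a $Q$-Lipschitz Hessian, our algorithm attains the lower bound of \cite{wbss21}, up to its factors of $\log N$. With noise level $\sigma$ and a minimizer of norm at most $B$, the leading cost of limited communication improves from
\[
\frac{Q^{1/3}\sigma^{2/3}B^{5/3}}{K^{1/3}R^{4/3}}\ \ \text{\cite{ym20}}
\qquad\text{to}\qquad
\min\Big\{\frac{\sqrt{Q\sigma}\,B^2}{K^{1/4}R^2},\ \frac{\sigma B}{\sqrt{KR}}\Big\}.
\]
\item We also determine the minimax error for the classical class of smooth convex clients with uniformly bounded gradient dissimilarity (Theorem~\ref{thm:convex}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} gives the model, the algorithm and the assumptions. Section~\ref{sec:framework} explains the assumptions and states the results. Section~\ref{sec:sketch} outlines the argument. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:supp} contains the lower bound and the remaining proofs. Section~\ref{sec:discussion} lists what is left open.

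\section{Related Work}\label{sec:related}

\paragraph{Convergence of \fedavg}
For smooth convex losses, the rate of \fedavg{} was worked out in \cite{wps20a,wps20b,gym22}. Yuan and Ma \cite{ym20} accelerated it and showed that a Lipschitz Hessian improves the rate. Patel et al.\ \cite{pgz24} showed that minibatching is optimal when heterogeneity is bounded only at the optimum, and argued for higher-order assumptions. Recent papers give sharper rates under Hessian similarity for \fedavg{} \cite{pis26} and for SCAFFOLD \cite{ths26}. Li et al.\ \cite{lstz22} study semi-smooth losses, with a no-critical-point condition in place of convexity. Their step sizes shrink with $K$, so their guaranteed progress per round does not grow with $K$.

\paragraph{Minimax rates}
For identical clients, the minimax rate is known for Lipschitz losses \cite{wws18}, for quadratics \cite{wps20a}, and for smooth losses \cite{wbss21}. The interpolation regime is studied in \cite{nddg26}. With exact gradients and similar Hessians, the lower bound of Arjevani and Shamir \cite{as15} is attained by Kovalev et al.\ \cite{kbb22}. The work closest to ours is \cite{wbss21}, which contains the lower bound in Theorem~\ref{thm:main} for identical clients, no kinks and $p=2$. We know of no earlier algorithm that matches it.

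\paragraph{Sources of our techniques}
Correcting a local gradient by a global gradient at an anchor comes from SVRG, DANE and SCAFFOLD \cite{jz13,ssz14,kkm20}. Bullins et al.\ \cite{bps21} use local steps to solve Newton systems, assuming an additional oracle for Hessian-vector products. Finite differences tuned to the noise and the order of smoothness are classical in derivative-free stochastic approximation \cite{fab67,pt90}. Our outer loop follows the accelerated extragradient methods of \cite{ms13,kbb22}, and our inner loop is a variant of Lan's method \cite{lan12}. The lower bound uses the classical chain functions \cite{ny83}, their split between clients \cite{as15}, random embeddings \cite{ws16}, an oracle that reveals directions at random \cite{acd23}, and links of bounded slope \cite{wbss21}.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\Var(X)=\E\|X-\E X\|^2$. We fix a real number $p>1$ and put $k=\lceil p\rceil-1\ge1$. Unless they are subscripts, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

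\paragraph{Problem formulation}
Client $c\in[N]$ has a locally Lipschitz loss $L_c:\R^d\to\R$ with a measurable choice $\nabla L_c$ of generalized gradients. The total loss and its gradient field are
\[
L=\frac1N\sum_{c=1}^NL_c,\qquad \nabla L=\frac1N\sum_{c=1}^N\nabla L_c .
\]
We assume that $L$ is convex, that $\nabla L(W)$ is a subgradient of $L$ at $W$, and that $L$ has a minimizer $U^*$ with $\|U^*\|\le B$. A call to the oracle of client $c$ at $W$ returns a vector $g_c(W)$ with
\[
\E\, g_c(W)=\nabla L_c(W),\qquad \Var(g_c(W))\le\sigma^2 .
\]
Each call uses fresh randomness.

A \emph{federated algorithm} runs for $R$ rounds. In a round, each client makes up to $K$ calls to its own oracle. Each query may depend on shared randomness, on all answers from earlier rounds, and on that client's earlier answers in the current round. The algorithm finally outputs a point $\widehat U$. Computation, message length and the norm of the queries are unrestricted. The \emph{minimax error} of a class of instances is
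\[
\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances on }\R^d}\ \E L(\widehat U)-L(U^*).
\]

\paragraph{Algorithm}
Our method is Algorithm~\ref{alg:main}. It works in epochs. We write $\Avg(W)$ for the mean of $NK$ fresh calls at $W$, with $K$ from each client. It costs one round, has mean $\nabla L(W)$, and has variance at most $\sigma^2/(NK)$.

An epoch starts from an anchor $Y$ and the vector $\bar g=\Avg(Y)$. Client 1 then takes $K$ local steps using an estimator $G(W)$ of $\nabla L(W)$. Write $W=Y+su$ with $s\ge0$ and $\|u\|=1$. We use one of three estimators.
\begin{itemize}
\item \emph{Frozen:} $G(W)=\bar g$.
\item \emph{Plain:} $G(W)=\bar g+g_1(W)-g_1(Y)$.
\item \emph{Probing at radius $r$:} if $s\ge r$, use the plain estimator. If $s<r$, use
\begin{equation}\label{eq:probe}
G(W)=\bar g+\sum_{i=0}^k\big(\varphi_i(s/r)-\varphi_i(0)\big)\,g_1\Big(Y+\frac{ir}{k}u\Big),
\end{equation}
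where $\varphi_0,\dots,\varphi_k$ are the Lagrange basis polynomials for the nodes $0,\frac1k,\dots,1$.
\end{itemize}

\begin{assumption}\label{ass:main}
The following hold for all $U,W\in\R^d$.
\begin{itemize}
\item Semi-smoothness, Section~\ref{sec:semi}:
\begin{equation}\label{eq:A1}
\|\nabla L(W)-\nabla L(U)\|\le\beta\|W-U\|+a .
\end{equation}
\item Semi-smoothness of order $p$, Section~\ref{sec:order}: for each unit vector $u$ there is a polynomial $P:\R\to\R^d$ of degree at most $k$ with
\begin{equation}\label{eq:A2}
\|\nabla L(U+su)-P(s)\|\le Qs^p+a\qquad\text{for all }s\ge0 .
\end{equation}
\item Semi-Lipschitz heterogeneity, Section~\ref{sec:het}: each field $\nabla h_c=\nabla L_c-\nabla L$ satisfies
\begin{equation}\label{eq:A3}
\|\nabla h_c(W)-\nabla h_c(U)\|\le\tau\|W-U\|+\zeta .
\end{equation}
\end{itemize}
The value $Q=\infty$ means that \eqref{eq:A2} is not assumed.
\end{assumption}

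\section{Framework Going Beyond Smoothness}\label{sec:framework}

\subsection{Smoothness property}\label{sec:semi}
Condition \eqref{eq:A1} covers smooth losses ($a=0$), Lipschitz losses ($\beta=0$), and their sums. Integrating it along a segment gives
\begin{equation}\label{eq:semi}
L(W)\le L(U)+\langle\nabla L(U),W-U\rangle+\frac\beta2\|W-U\|^2+a\|W-U\| .
\end{equation}
This is the semi-smoothness inequality of \cite{lstz22}, with a constant coefficient on the first-order term in place of one proportional to $L(U)^{1/2}$.

\subsection{Higher-order property}\label{sec:order}
By Taylor's theorem, a $Q$-Lipschitz Hessian gives \eqref{eq:A2} with $p=2$ and $a=0$. More generally, a Lipschitz $p$-th derivative gives \eqref{eq:A2} for integer $p$. The condition concerns only the expected total loss. For example, take the sample loss $|y-\langle W,x\rangle|$ with $\|x\|\le1$. It is not differentiable. Still, if the conditional distribution function of $y$ given $x$ has $p$ uniformly bounded derivatives, then \eqref{eq:A1} and \eqref{eq:A2} hold with $a=0$.

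\subsection{Heterogeneity property}\label{sec:het}
Condition \eqref{eq:A3} contains the two usual models of similar clients. With $\zeta=0$ it is second-order heterogeneity, also called Hessian similarity. With $\tau=0$ it follows from a uniform bound on $\|\nabla L_c-\nabla L\|$. The term $\zeta$ also lets different clients have different kinks.

\subsection{Our results}
Define
\[
\omega=\zeta+\frac{\sigma}{\sqrt K},\qquad
\beta_\omega=\min\big\{\beta,\ Q^{1/p}\omega^{1-1/p}\big\}.
\]
Roughly, $\omega$ is the precision to which one client can measure a change of $\nabla L$ in one round, and $\beta_\omega$ is the curvature that it cannot resolve.

\begin{theorem}[Main result]\label{thm:main}
Let $N\ge2$, $K\ge1$ and $R\ge3\lceil p\rceil+2$. Let $B,\sigma>0$, $a,\zeta\ge0$, $0\le\tau\le\beta$ and $0<Q\le\infty$. Put
\[
\mathcal E=\frac{\beta B^2}{K^2R^2}+\frac{aB}{\sqrt{KR}}+\frac{\sigma B}{\sqrt{NKR}}+\frac{\tau B^2}{R^2}
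+\min\Big\{\frac{\omega B}{\sqrt R},\ \frac{aB}{\sqrt R}+\frac{\beta_\omega B^2}{R^2}\Big\}.
\]
The minimax error $\mathfrak M$ under Assumption~\ref{ass:main} satisfies
\[
\frac{c}{\log^2(eN)}\,\min\{\mathcal E,\ \beta B^2+aB\}\ \le\ \mathfrak M\ \le\ C\min\{\mathcal E,\ \beta B^2+aB\}.
\]
Algorithm~\ref{alg:main} achieves expected error at most $C\mathcal E$.
\end{theorem}

The first three terms of $\mathcal E$ remain even if the clients communicate after every call. The last two are the cost of communicating only $R$ times. The logarithm is lost only in the last term. If $\zeta=0$, every client loss in our hard instances is itself convex and satisfies \eqref{eq:A1} and \eqref{eq:A2}, so the theorem also holds for that smaller class.

\begin{remark}[Linear speedup]
Take $a=\tau=\zeta=0$ and $\beta=Q=\sigma=B=1$. Let $n=KR$ and $N\le n^3$. Then $\beta_\omega=(R/n)^{(p-1)/(2p)}$, so the error is $O(1/\sqrt{Nn})$ once
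\[
R\ge(N^pn)^{1/(3p+1)} .
\]
For large $N$, the lower bound shows that this many rounds are necessary, up to powers of $\log N$. For $p=2$ the threshold is $N^{2/7}n^{1/7}$. The guarantee for accelerated minibatch SGD needs $(Nn)^{1/4}$ rounds, and that of \cite{ym20} needs at least $N^{1/2}n^{1/6}$.
\end{remark}

Restarting gives a faster rate under quadratic growth. For smooth losses, quadratic growth follows from a global no-critical-point condition of the kind used in \cite{lstz22}; see \cite{kns16}.

\begin{corollary}\label{cor:growth}
Suppose also that $L(U)-L(U^*)\ge\frac\mu2\operatorname{dist}(U,\arg\min L)^2$ for all $U$, and that $L(0)-L(U^*)\le D$. Let $0<\epsilon\le D$ and $\Lambda=\log(2D/\epsilon)$. Then expected error $\epsilon$ is reached after at most
\[
C\left[\Lambda\Big(1+\frac1K\sqrt{\frac\beta\mu}+\sqrt{\frac\tau\mu}\Big)+\frac{a^2+\sigma^2/N}{\mu K\epsilon}
+\min\Big\{\frac{\omega^2}{\mu\epsilon},\ \frac{a^2}{\mu\epsilon}+\Lambda\sqrt{\frac{\beta_\omega}{\mu}}\Big\}\right]
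\]
rounds.
\end{corollary}

The part of the lower bound that involves $\zeta$ uses non-convex clients. For the class of convex clients studied in \cite{wps20b,gym22}, the dependence on $\zeta$ is milder.

\begin{theorem}[Convex clients]\label{thm:convex}
Let $N\ge2$, $R\ge8$ and $\sigma>0$. Consider the instances in which every $L_c$ is convex with a $\beta$-Lipschitz gradient, and $\|\nabla L_c-\nabla L\|\le\zeta$ everywhere. Put
\[
\mathcal E'=\frac{\beta B^2}{K^2R^2}+\frac{\sigma B}{\sqrt{NKR}}+\min\Big\{\frac{\beta B^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}}+\frac{\zeta B}{R}\Big\}.
\]
The minimax error lies between $c\min\{\mathcal E',\beta B^2\}/\log^2(eN)$ and $C\min\{\mathcal E',\beta B^2\}$.
\end{theorem}

\section{Proof Sketch}\label{sec:sketch}

We first isolate what the server needs from an epoch. We then explain how one client can supply it, and why no algorithm can do better.

\subsection{Non-federated case (simplified)}

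The server runs an accelerated method. Fix $\lambda>0$ and put $\theta_t=t/(24\lambda)$ and $\Theta_t=\sum_{i\le t}\theta_i$. Starting from $M_0=U_0$, epoch $t$ forms the anchor $Y_t$, receives a point $U_t$ and a vector $\hat v_t$, and updates $M_t$:
\begin{equation}\label{eq:outer}
Y_t=\frac{\Theta_{t-1}U_{t-1}+\theta_tM_{t-1}}{\Theta_t},\qquad M_t=M_{t-1}-\theta_t\hat v_t .
\end{equation}

\begin{proposition}\label{prop:outer}
Suppose that for each $t$ there is a random affine function $\ell\le L$ such that, conditionally on the earlier epochs,
\[
\E\,\hat v_t=\E\,\nabla\ell,\qquad
\E\Big[L(U_t)+\frac{\|\hat v_t\|^2}{24\lambda}-\ell(Y_t)\Big]\le\varepsilon .
\]
Then for every point $U$,
\[
\E L(U_T)-L(U)\le\frac{24\lambda\|U_0-U\|^2}{T^2}+T\varepsilon .
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof_outer}.
\end{proof}

If $a=0$, a single exact gradient step meets the hypothesis with $\lambda=\beta$ and $\varepsilon=0$. Local steps are useful to the extent that they allow a smaller $\lambda$.

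\subsection{Federated case, Theorem~\ref{thm:main}}

\begin{definition}[Accurate epoch]\label{def:acc}
An epoch is $(\rho,\nu)$-accurate if the following hold.
\begin{itemize}
\item $a^2/K\le\nu^2$, and $\Avg$ is unbiased with variance at most $\nu^2$.
\item There is a function $b$ of $\bar g$ with $\E b^2\le\nu^2$ such that, conditionally on $\bar g$, for all $W$,
\[
\|\E G(W)-\nabla L(W)\|^2+\frac1K\Var(G(W))\le\rho^2\|W-Y\|^2+b^2 .
\]
\end{itemize}
\end{definition}

\begin{description}
\item[Bounding the estimator.] Take $p=2$ and identical clients. The probing estimator is then
\[
G(Y+su)=\bar g+\frac sr\big(g_1(Y+ru)-g_1(Y)\big).
\]
Apart from the error in $\bar g$, its bias is of order $Qrs$. Its noise, averaged over $K$ steps, is of order $\sigma s/(r\sqrt K)$. Both are proportional to $s$, and balancing them gives $\rho\approx\sqrt{Q\sigma}/K^{1/4}$. The only error that does not vanish at the anchor is that of $\bar g$, which is averaged over all clients.

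\item[Bounding the drift.] The local method is regularized toward the anchor with strength $\lambda$. If $\lambda$ exceeds a constant multiple of $\rho$, the regularizer absorbs every error that is proportional to the drift.

\item[Removing the bias.] The tangent planes of $L$ along the local run average to an affine function $\ell\le L$. Client 1 knows its slope only up to a bias. All clients measure this bias at one random iterate. The result is an unbiased estimate of $\nabla\ell$ with small variance.

\item[Matching lower bound.] We hide a chain of random directions that must be found one after another. A signal of size $\omega$ can be concealed from a single client, by noise or by heterogeneity. A link whose slope never exceeds $\omega$ can have curvature of order $\beta_\omega$ under \eqref{eq:A1} and \eqref{eq:A2}. Each round then uncovers only $O(\log N)$ links on average.
\end{description}

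\section{Proof of our optimization bound}\label{sec:upper}

Put
\[
w_j=\frac{2j}{K(K+1)},\qquad A_j=\sum_{i\le j}w_i=\frac{j(j+1)}{K(K+1)} .
\]
Then $A_0=0$, $A_K=1$, $w_j\le2/K$ and $w_j^2/A_j\le4/K^2$.

\begin{algorithm}[ht]
\caption{Accelerated local steps with a random check}\label{alg:main}
\begin{algorithmic}[1]
\State $M_0\gets U_0$
\For{$t=1,\dots,T$}
  \State $Y\gets(\Theta_{t-1}U_{t-1}+\theta_tM_{t-1})/\Theta_t$ and $\bar g\gets\Avg(Y)$
  \State $(U_t,W,q)\gets\textsc{ClientUpdate}(Y,\bar g)$
  \State $\hat v\gets q+\Avg(W)$ and $M_t\gets M_{t-1}-\theta_t\hat v$
\EndFor
\State \Return $U_T$
\Statex
\Procedure{ClientUpdate}{$Y,\bar g$}\Comment{Run by client 1}
  \State $X_0\gets Y$ and $Z_0\gets Y$
  \For{$j=1,\dots,K$}
    \State $W_j\gets(A_{j-1}X_{j-1}+w_jZ_{j-1})/A_j$ and $G_j\gets G(W_j)$
    \State $Z_j\gets Y-\frac{1}{\lambda(1+A_j)}\sum_{i\le j}w_iG_i$
    \State $X_j\gets(A_{j-1}X_{j-1}+w_jZ_j)/A_j$
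  \EndFor
  \State Draw $J\in[K]$ with $\Pr[J=j]=w_j$
  \State Draw fresh values $G_j'$ of $G(W_j)$ and $G_j''$ of $G(W_J)$, for $j\in[K]$
  \State \Return $\big(X_K,\ W_J,\ \sum_jw_jG_j'-\frac1K\sum_jG_j''\big)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

An epoch evaluates $G$ exactly $3K$ times, each time with at most $k+1$ calls, and it evaluates $\Avg$ twice. It therefore fits in $3\lceil p\rceil+2$ rounds, and each client exchanges $O(1)$ vectors. All random vectors below have finite second moments, because the gradient fields grow at most linearly.

\subsection{Separating mean and variance}

\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass:main}, an epoch is $(\rho,\nu)$-accurate with
\[
\rho=C\rho_0,\qquad \nu=C\Big(\nu_0+\frac a{\sqrt K}+\frac{\sigma}{\sqrt{NK}}\Big),
\]
where
\[
(\rho_0,\nu_0)=
\begin{cases}
(\beta,\ a)&\text{for the frozen estimator,}\\
(\tau,\ \omega)&\text{for the plain estimator,}\\
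(\tau+Q^{1/p}\omega^{1-1/p},\ a)&\text{for probing at radius }r=(\omega/Q)^{1/p},\text{ if }Q<\infty.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $b_0=\|\bar g-\nabla L(Y)\|$, so $\E b_0^2\le\sigma^2/(NK)$. Condition on $\bar g$ and let $W=Y+su$. It suffices to show
\[
\|\E G(W)-\nabla L(W)\|\le b_0+C(\rho_0s+\nu_0),\qquad
\sqrt{\Var(G(W))/K}\le C(\rho_0s+\nu_0).
\]
The frozen estimator has no variance, and its bias is at most $b_0+\beta s+a$ by \eqref{eq:A1}.

The plain estimator has variance at most $2\sigma^2$. Its bias is $\bar g-\nabla L(Y)+\nabla h_1(W)-\nabla h_1(Y)$, which has norm at most $b_0+\tau s+\zeta$ by \eqref{eq:A3}.

For probing, the choice of $r$ gives $Qr^{p-1}=\omega/r=Q^{1/p}\omega^{1-1/p}$. If $s\ge r$, the claim follows from the plain case and $\omega\le(\omega/r)s$.

Now let $s<r$. Put $s_i=ir/k$ and $\alpha_i=\varphi_i(s/r)-\varphi_i(0)$. Then $\sum_i\alpha_i=0$ and $\sum_i|\alpha_i|\le Cs/r$. Hence
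\[
\sqrt{\Var(G(W))/K}\le\frac{C\sigma s}{r\sqrt K}\le C\,\frac\omega r\,s .
\]
Let $P$ be the polynomial in \eqref{eq:A2} for $Y$ and $u$, and put $E(t)=\nabla L(Y+tu)-P(t)$. Interpolation is exact for $P$, so $\sum_i\alpha_iP(s_i)=P(s)-P(0)$. Therefore
\begin{align*}
\E G(W)-\nabla L(W)={}&\bar g-\nabla L(Y)+\sum_i\alpha_iE(s_i)-E(s)+E(0)\\
&+\sum_i\alpha_i\big(\nabla h_1(Y+s_iu)-\nabla h_1(Y)\big).
\end{align*}
By \eqref{eq:A2} and \eqref{eq:A3}, the norm of this vector is at most
\[
b_0+\frac{Cs}r(Qr^p+a)+Qs^p+2a+\frac{Cs}r(\tau r+\zeta)
\le b_0+C\Big(\tau+Qr^{p-1}+\frac\omega r\Big)s+Ca ,
\]
where we used $s<r$, $p>1$ and $\zeta\le\omega$.
\end{proof}

\subsection{Bounded drift}

In this subsection and the next we study one epoch, conditionally on the earlier ones. We translate coordinates so that $Y=0$, and we put $\mathcal Z=\sum_jw_j\|Z_j\|^2$.

\begin{lemma}[Bounded drift]\label{lem:drift}
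$\sum_{j=1}^Kw_j\|W_j\|^2\le10\,\mathcal Z$.
\end{lemma}

\begin{proof}
This is a form of Hardy's inequality. Since $w_jZ_j=A_jX_j-A_{j-1}X_{j-1}$,
\begin{align*}
2w_j\langle Z_j,X_j\rangle
&\ge2A_j\|X_j\|^2-A_{j-1}\big(\|X_j\|^2+\|X_{j-1}\|^2\big)\\
&=w_j\|X_j\|^2+A_j\|X_j\|^2-A_{j-1}\|X_{j-1}\|^2 .
\end{align*}
Summing over $j$ and using Cauchy--Schwarz gives $\sum_jw_j\|X_j\|^2\le4\mathcal Z$. We have $W_1=0$. For $j\ge2$, the point $W_j$ is a convex combination of $X_{j-1}$ and $Z_{j-1}$, and $w_j\le2w_{j-1}$. Hence
\[
\sum_jw_j\|W_j\|^2\le\sum_{j\ge2}2w_{j-1}\big(\|X_{j-1}\|^2+\|Z_{j-1}\|^2\big)\le10\,\mathcal Z .\qedhere
\]
\end{proof}

\subsection{One epoch progress}

Define $\ell_j(U)=L(W_j)+\langle\nabla L(W_j),U-W_j\rangle$ and $\ell=\sum_jw_j\ell_j$. By convexity, $\ell_j\le L$ and $\ell\le L$.

\begin{lemma}[One epoch progress]\label{lem:epoch}
If the epoch is $(\rho,\nu)$-accurate and $\lambda\ge\max\{15\rho,\,8\beta/K^2\}$, then
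\[
\E\,\hat v=\E\,\nabla\ell,\qquad
\E\Big[L(X_K)+\frac{\|\hat v\|^2}{24\lambda}-\ell(Y)\Big]\le\frac{10\nu^2}\lambda .
\]
\end{lemma}

\begin{proof}
Condition on $\bar g$ and on the $K$ local steps. Then $q$ has mean zero, and $\Avg(W_J)$ has mean $\sum_jw_j\nabla L(W_j)=\nabla\ell$. This proves the first claim.

Write $G_j=\nabla L(W_j)+e_j+n_j$, where $e_j$ is the conditional bias and the $n_j$ are martingale differences. By Definition~\ref{def:acc} and Lemma~\ref{lem:drift},
\begin{equation}\label{eq:M}
\mathcal M:=\sum_jw_j\,\E\Big[\|e_j\|^2+\frac{\|n_j\|^2}K\Big]\le10\rho^2\,\E\mathcal Z+\nu^2 .
\end{equation}

\emph{The loss.} Let $D_j=Z_j-Z_{j-1}$, so that $X_j-W_j=(w_j/A_j)D_j$. By \eqref{eq:semi},
\begin{align*}
A_jL(X_j)&\le A_j\ell_j(X_j)+\frac{\beta w_j^2}{2A_j}\|D_j\|^2+aw_j\|D_j\|\\
&\le A_{j-1}L(X_{j-1})+w_j\ell_j(Z_j)+\frac\lambda4\|D_j\|^2+aw_j\|D_j\| .
\end{align*}
The second step uses that $\ell_j$ is affine, $\ell_j\le L$, and $2\beta/K^2\le\lambda/4$. Summing over $j$,
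\begin{equation}\label{eq:sum}
L(X_K)-\ell(0)\le\sum_j\Big[w_j\langle G_j-e_j-n_j,Z_j\rangle+\frac\lambda4\|D_j\|^2+aw_j\|D_j\|\Big].
\end{equation}
The definition of $Z_j$ gives $w_jG_j=-\lambda\big[(1+A_{j-1})D_j+w_jZ_j\big]$. Since $2\langle D_j,Z_j\rangle=\|Z_j\|^2-\|Z_{j-1}\|^2+\|D_j\|^2$,
\begin{align*}
w_j\langle G_j,Z_j\rangle=-\frac\lambda2\Big[&(1+A_j)\|Z_j\|^2-(1+A_{j-1})\|Z_{j-1}\|^2\\
&+w_j\|Z_j\|^2+(1+A_{j-1})\|D_j\|^2\Big].
\end{align*}
Therefore
\[
\sum_jw_j\langle G_j,Z_j\rangle\le-\lambda\|Z_K\|^2-\frac\lambda2\mathcal Z-\frac\lambda2\sum_j\|D_j\|^2 .
\]
Also $\E\langle n_j,Z_j\rangle=\E\langle n_j,D_j\rangle$. Young's inequality and $w_j\le2/K$ give
\[
-\langle e_j,Z_j\rangle\le\frac\lambda4\|Z_j\|^2+\frac{\|e_j\|^2}\lambda,\qquad
w_j(\|n_j\|+a)\|D_j\|\le\frac\lambda4\|D_j\|^2+\frac{4w_j(\|n_j\|^2+a^2)}{K\lambda}.
\]
Substituting into \eqref{eq:sum}, the terms in $\|D_j\|^2$ cancel, and
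\begin{equation}\label{eq:loss}
\E[L(X_K)-\ell(0)]\le-\lambda\,\E\|Z_K\|^2-\frac\lambda4\E\mathcal Z+\frac{4(\mathcal M+\nu^2)}\lambda .
\end{equation}

\emph{The slope.} Let $n_j'$ and $n_j''$ be the noise terms of $G_j'$ and $G_j''$. Since $\sum_jw_jG_j=-2\lambda Z_K$,
\[
\hat v=-2\lambda Z_K-\sum_jw_jn_j+\sum_jw_jn_j'-\frac1K\sum_jn_j''-e_J+\big(\Avg(W_J)-\nabla L(W_J)\big).
\]
Put $\mathcal V=\frac1K\sum_jw_j\E\|n_j\|^2$. By orthogonality, the second and third terms each have second moment $\sum_jw_j^2\E\|n_j\|^2\le2\mathcal V$. The fourth has second moment $\mathcal V$, the fifth has $\sum_jw_j\E\|e_j\|^2$, and the sixth has at most $\nu^2$. Hence
\begin{equation}\label{eq:slope}
\E\|\hat v\|^2\le6\big(4\lambda^2\E\|Z_K\|^2+5\mathcal M+\nu^2\big).
\end{equation}

Combining \eqref{eq:loss}, \eqref{eq:slope} and \eqref{eq:M},
\[
\E\Big[L(X_K)+\frac{\|\hat v\|^2}{24\lambda}-\ell(0)\Big]
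\le-\frac\lambda4\E\mathcal Z+\frac{21\mathcal M+17\nu^2}{4\lambda}
\le\frac{210\rho^2-\lambda^2}{4\lambda}\E\mathcal Z+\frac{38\nu^2}{4\lambda}.
\]
The first term on the right is nonpositive because $\lambda\ge15\rho$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

\begin{proof}
Suppose the epochs are $(\rho,\nu)$-accurate, and choose $\lambda=15\rho+8\beta/K^2+\nu T^{3/2}/B$. Proposition~\ref{prop:outer} and Lemma~\ref{lem:epoch} show that, whenever $\|U_0-U\|\le B$,
\begin{equation}\label{eq:final}
\E L(U_T)-L(U)\le\frac{24(15\rho+8\beta/K^2)B^2}{T^2}+\frac{34\nu B}{\sqrt T}.
\end{equation}
Take $U_0=0$, $U=U^*$ and $T=\lfloor R/(3\lceil p\rceil+2)\rfloor\ge cR$. By Lemma~\ref{lem:est}, the error is at most
\[
C\Big(\frac{\beta B^2}{K^2R^2}+\frac{aB}{\sqrt{KR}}+\frac{\sigma B}{\sqrt{NKR}}+\frac{\rho_0B^2}{R^2}+\frac{\nu_0B}{\sqrt R}\Big).
\]
The best of the three estimators makes this at most $C\mathcal E$.

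Finally, apply \eqref{eq:semi} at $U^*$ with a small step against $\nabla L(U^*)$. Minimality gives $\|\nabla L(U^*)\|\le a$. So the output $0$ has error at most $\beta B^2/2+2aB$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:growth}}

\begin{proof}
Suppose $U_0$ has expected error at most $D'$, and let $U$ be the minimizer nearest to $U_0$. Then $\E\|U_0-U\|^2\le2D'/\mu$. The bound in Proposition~\ref{prop:outer} is affine in $\|U_0-U\|^2$, so \eqref{eq:final} holds with $B^2=2D'/\mu$. The expected error thus drops to $D'/2$ after at most
\[
C\Big(1+\sqrt{\frac{\rho+\beta/K^2}\mu}+\frac{\nu^2}{\mu D'}\Big)
\]
epochs. Restart with $D'=D,D/2,D/4,\dots$ while $D'>\epsilon$. The last terms form a geometric series with sum at most $C\nu^2/(\mu\epsilon)$. Choosing the best estimator in Lemma~\ref{lem:est} gives the claim.
\end{proof}

\section{Supplementary Proofs for Section~\ref{sec:sketch}}\label{sec:supp}

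\subsection{Proof for Proposition~\ref{prop:outer}}\label{sec:proof_outer}

\begin{proof}
Since $\ell$ is affine and $\ell\le L$, the definition of $Y_t$ gives
\[
\Theta_t\ell(Y_t)\le\Theta_{t-1}L(U_{t-1})+\theta_tL(U)+\theta_t\langle\nabla\ell,M_{t-1}-U\rangle .
\]
In expectation we may replace $\nabla\ell$ by $\hat v_t$. By \eqref{eq:outer},
\[
\theta_t\langle\hat v_t,M_{t-1}-U\rangle=\frac12\|M_{t-1}-U\|^2-\frac12\|M_t-U\|^2+\frac{\theta_t^2}2\|\hat v_t\|^2 .
\]
Moreover $\Theta_t=t(t+1)/(48\lambda)$, so $\theta_t^2/2\le\Theta_t/(24\lambda)$. Multiply the hypothesis by $\Theta_t$ and use these three facts. We find that
\[
\Phi_t=\E\Big[\Theta_t\big(L(U_t)-L(U)\big)+\frac12\|M_t-U\|^2\Big]
\]
satisfies $\Phi_t\le\Phi_{t-1}+\Theta_t\varepsilon$. Sum over $t$ and divide by $\Theta_T$.
\end{proof}

\subsection{Hiding a chain}

Fix a length $m$ and put $\delta=B/\sqrt m$. For $x\in\R^m$, let $x^{[j]}$ be $x$ with all coordinates after the $j$-th set to zero. Let $\Omega=\{(x,y)\in\R^m\times\R:\|x\|^2\le y\}$. For a function $F$ on $\Omega$ and a matrix $V\in\R^{d\times m}$ with orthonormal columns $v_1,\dots,v_m$, put
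\[
F^V(W)=F(V^\top W,\|W\|^2).
\]

\begin{definition}[Chain]
A \emph{chain of radius $\Gamma$} is a function $F$ that is infinitely differentiable near $\Omega$ and has two properties on $\Omega$. It does not depend on $x$ when $y\ge\Gamma^2$, and $\partial_{x_i}F(x^{[j]},y)=0$ whenever $i>j+1$. Its \emph{signals} are
\[
\gamma_j(x,y)=\partial_{x_{j+1}}F(x^{[j]},y),\qquad0\le j<m .
\]
The chain has \emph{gap} $\Delta$ if $F\ge0$, $F(\delta\mathbf 1,B^2)=0$, and $F(x,y)\ge\Delta$ whenever $y\ge\Gamma^2$ or $|x_m|\le\delta/4$.
\end{definition}

\begin{lemma}\label{lem:hide}
Let $F_1,\dots,F_N$ be chains of radius $\Gamma$ whose average has gap $\Delta$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $m>KR$.
\item[(ii)] $m>R$, and for each client either all even-indexed signals or all odd-indexed signals vanish.
\item[(iii)] $m\ge8R\log(eN)$, and all signals are at most $\sigma/\sqrt{2K}$ in absolute value.
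\end{enumerate}
Then the following holds for all large $d$. For every algorithm, there are a matrix $V$ and oracles of variance at most $\sigma^2$ for the losses $L_c=F_c^V$ on which the expected error is at least $\Delta/2$.
\end{lemma}

\begin{proof}
\emph{The oracle.} Let $q=1/K$ in case (iii), and $q=1$ otherwise. Let $q'=1/(8NKR)$, and let $\eta\in(0,\delta/4]$ be small. If $\|W\|\ge\Gamma$, the oracle returns $\nabla L_c(W)$, which does not depend on $V$. Otherwise put $x=V^\top W$ and $y=\|W\|^2$. Let $j$ be the last index with $|x_j|>\eta$, or $0$ if there is none. Write
\[
\nabla L_c(W)=g^\circ+\gamma_j(x,y)v_{j+1}+e,\qquad
g^\circ=\sum_{i\le j}\partial_{x_i}F_c(x^{[j]},y)\,v_i+2\,\partial_yF_c(x^{[j]},y)\,W ,
\]
where $\gamma_j$ is the signal of $F_c$, and the middle term is absent if $j=m$.

The first two terms are the formula for $\nabla L_c(W)$ with $x$ replaced by $x^{[j]}$. We have $\|x-x^{[j]}\|\le\eta\sqrt m$, and the derivatives of $F_c$ are uniformly continuous on $\Omega\cap\{y\le\Gamma^2\}$. So we can choose $\eta$, independently of $d$ and $V$, such that $\|e\|^2\le q'\sigma^2/2$ always. The oracle tosses independent coins $\xi\sim\mathrm{Bernoulli}(q)$ and $\xi'\sim\mathrm{Bernoulli}(q')$ and returns
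\[
g^\circ+\frac\xi q\,\gamma_j(x,y)v_{j+1}+\frac{\xi'}{q'}\,e .
\]
It is unbiased, and its variance is at most $(1/q-1)\gamma_j^2+\sigma^2/2\le\sigma^2$.

\emph{Levels.} We may assume that each client makes exactly $K$ calls per round, and that all coins are tossed in advance. Give each client a level, initially $0$. After a call, its level increases by $\xi$, unless the level is $m$ or the client's signal with that index is identically zero. At the end of a round, all levels are raised to their maximum. The levels depend only on the coins.

The final level is at most $KR$ in case (i), and at most $R$ in case (ii). In case (iii), the increase in one round is at most the maximum of $N$ variables with law $\mathrm{Bin}(K,1/K)$. By Jensen's inequality, its mean is at most
\[
\log\big(N\,\E e^{\mathrm{Bin}(K,1/K)}\big)\le\log N+e-1\le2\log(eN).
\]
By Markov's inequality, in every case the final level is below $m$ with probability at least $3/4$.

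\emph{Coupling.} Draw $V$ uniformly at random. Consider an ideal run with two changes. The oracle never includes the term $e$, and for a client at level $l$ it chooses $j$ only among the indices up to $l$. Treat the output as one more query, made at the final level.

Fix the coins and the randomness of the algorithm. By induction, an ideal query $W$ made at level $l$ is a function of $v_1,\dots,v_l$. Given these vectors, each $v_i$ with $i>l$ is uniform on the unit sphere of their orthogonal complement. Hence
\[
\Pr\big[\|W\|<\Gamma\text{ and }|\langle v_i,W\rangle|>\eta\big]\le\frac{\Gamma^2}{\eta^2(d-m)} .
\]
There are at most $(NKR+1)m$ such events. For large $d$, none occurs with probability at least $7/8$. Also, all coins $\xi'$ are zero with probability at least $7/8$. When both hold, the real and ideal runs coincide.

So with probability at least $1/2$, the real output satisfies $\|\widehat U\|\ge\Gamma$ or $|\langle v_m,\widehat U\rangle|\le\delta/4$, and then $L(\widehat U)\ge\Delta$. The minimum of $L$ is $0$, and it is attained at $\delta V\mathbf 1$, which has norm $B$. Averaging over $V$ completes the proof.
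\end{proof}

The next lemma shows that heterogeneity can hide a signal as well as noise can.

\begin{lemma}\label{lem:mask}
Let $F$ be a chain whose signals are bounded by $\gamma>0$ in absolute value. There are chains $F_1,\dots,F_N$ of the same radius and with average $F$ that satisfy the condition on signals in Lemma~\ref{lem:hide}(ii), and for which $\|\nabla F_c^V-\nabla F^V\|\le C\gamma$ for all $c$ and $V$.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. For small $\eta>0$ and $0\le l<m$, put
\[
H_l(x,y)=\gamma_l(x,y)\,x_{l+1}\,\chi\big(\|x-x^{[l]}\|^2/\eta^2\big).
\]
It vanishes for $y\ge\Gamma^2$.

We compute $\partial_{x_i}H_l$ at a point with $x=x^{[j]}$, for $i>j$. If $l<j$, only the cutoff depends on $x_i$, and its derivative vanishes because $x_i=0$. If $l\ge j$, then $x_{l+1}=0$, so the derivative is $\gamma_l$ when $i=l+1$ and is $0$ otherwise. Moreover $\gamma_l=0$ at this point when $l>j$. So the only derivative that can be nonzero is $\partial_{x_{j+1}}H_j=\gamma_j$.

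Let $H_{\rm even}$ and $H_{\rm odd}$ be the sums of the $H_l$ over even and odd $l$. Put $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Give $N_1$ clients the first of the following functions, and give the others the second:
\[
F-H_{\rm even}+\frac{N_2}{N_1}H_{\rm odd},\qquad F-H_{\rm odd}+\frac{N_1}{N_2}H_{\rm even}.
\]
These are chains with average $F$. The first has no even-indexed signals, and the second has no odd-indexed signals.

It remains to bound the gradients. Below, the constants in $O(\eta)$ may depend on $F$, $m$ and $\Gamma$, but not on $d$ or $V$. The gradient of $H_l^V$ vanishes unless $\|x-x^{[l]}\|\le2\eta$, and then its norm is at most $C|\gamma_l|+O(\eta)$. Let $j$ be the least such index. For $l>j$,
\[
\gamma_l(x,y)=\partial_{x_{l+1}}F(x^{[j]},y)+O(\eta)=O(\eta).
\]
Hence $\sum_l\|\nabla H_l^V\|\le C\gamma+O(\eta)$. Since $N_2/N_1\le2$, the claim follows for small $\eta$.
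\end{proof}

\subsection{Hard chains}

\begin{lemma}[A chain with kinks]\label{lem:kink}
For each $\gamma>0$ there is a chain $F$ with gap $\gamma B/(4\sqrt m)$ and signals bounded by $\gamma$, such that every $F^V$ is convex and $2\gamma$-Lipschitz. In particular, \eqref{eq:A1} and \eqref{eq:A2} hold whenever $a\ge4\gamma$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\delta/(8m)$. For $z\in\R^{m+2}$ put $S(z)=\E\max_i(z_i+\xi_i)$, where the $\xi_i$ are independent with a smooth symmetric density supported in $[-\varepsilon,\varepsilon]$. The function $S$ is smooth and convex, its gradient is a probability vector, and $S(z)\ge\max_iz_i$. It ignores entries that are more than $2\varepsilon$ below the largest one. Define
\[
F(x,y)=\gamma\,S\big(0,\ \delta_1-x_1,\ \dots,\ \delta_m-x_m,\ 2\sqrt y-3B\big),\qquad \delta_i=\delta-4\varepsilon i .
\]
The last entry is ignored near $y=0$, so $F$ is smooth. All other entries are ignored when $\sqrt y\ge5B$, so the radius is $5B$. At $x^{[j]}$, the entries with index $i>j+1$ lie at least $4\varepsilon$ below the entry with index $j+1$. Thus $F$ is a chain.

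At $(\delta\mathbf 1,B^2)$ only the entry $0$ matters, so $F=0$ there. Since $\delta_m=\delta/2$, the gap is $\gamma\delta/4$. Finally, each entry is a convex $2$-Lipschitz function of $W$. Condition \eqref{eq:A2} holds with $P=0$.
\end{proof}

For the smooth chains, fix $\kappa,\gamma>0$ and consider two link functions:
\[
\psi_{\rm quad}(t)=\frac{\kappa t^2}2,\qquad
\psi_{\rm sat}(t)=\frac{\gamma^2}\kappa\Big(\sqrt{1+\kappa^2t^2/\gamma^2}-1\Big).
\]
Let $\chi$ be the cutoff above. Let $\Psi$ be a smooth convex function that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. For a link $\psi$ and weights $\alpha\in[0,3]^m$, put $x_0=\delta$ and
\[
f_\alpha(x)=\sum_{i=1}^m\alpha_i\psi(x_{i-1}-x_i),\qquad
F_\alpha(x,y)=\chi\Big(\frac{4y}{\Gamma^2}\Big)f_\alpha(x)+C_0\kappa\Gamma^2\,\Psi\Big(\frac{4y}{\Gamma^2}\Big).
\]

\begin{lemma}[Smooth chains]\label{lem:smooth}
For a suitable absolute constant $C_0$ and all large $\Gamma$, each $F_\alpha$ is a chain with $|\gamma_j|\le\alpha_{j+1}|\psi'(x_j)|$, and each $F_\alpha^V$ is convex with a $C\kappa$-Lipschitz gradient. Moreover:
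\begin{enumerate}
\item[(a)] For $\psi_{\rm quad}$, the chain $F_{\mathbf 1}$ has gap $\kappa B^2/(8m^2)$. Condition \eqref{eq:A2} holds with $a=0$ and any $Q>0$ fixed before $\Gamma$.
\item[(b)] For $\psi_{\rm sat}$, the chain $F_{\mathbf 1}$ has gap $\frac1{12}\min\{\kappa B^2/m^2,\gamma B/\sqrt m\}$ and signals bounded by $\gamma$. Condition \eqref{eq:A2} holds with $a=0$ and $Q=C\kappa^p\gamma^{1-p}$. Also $\|\nabla F_\alpha^V-\nabla F_{\mathbf 1}^V\|\le C\gamma\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both links are even and satisfy $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le\kappa$. This gives the chain property and the bound on the signals. For $i\ge2$ we have $\|D^if_\alpha\|\le3\cdot2^i\sup|\psi^{(i)}|$.

Let $\Gamma\ge2B$. The function $f_\alpha$ and its gradient vanish at $\delta\mathbf 1$. So on $\|x\|\le\Gamma$ we have $f_\alpha\le C\kappa\Gamma^2$ and $\|\nabla f_\alpha\|\le C\kappa\Gamma$. The $i$-th derivative of $\chi(4\|W\|^2/\Gamma^2)$ is $O(\Gamma^{-i})$, uniformly in $d$.

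By the product rule, the first term of $F_\alpha^V$ has a Hessian of norm at most $C\kappa$. That Hessian is positive semidefinite where $4y/\Gamma^2\le3$. The second term is convex, its Hessian has norm at most $CC_0\kappa$, and it equals $8C_0\kappa I$ where $4y/\Gamma^2\ge2$. So $F_\alpha^V$ is convex and $C\kappa$-smooth for a large constant $C_0$. The same product rule shows that, for $i\ge3$,
\[
\mathsf D_i:=\sup_W\|D^iF_\alpha^V(W)\|\le3\cdot2^i\sup|\psi^{(i)}|+O(1/\Gamma),
\]
uniformly in $d$ and $V$. Taking $P$ to be the Taylor polynomial, the left side of \eqref{eq:A2} is at most
\[
\min\{2\mathsf D_{k+1}s^k,\ \mathsf D_{k+2}s^{k+1}\}\le2\,\mathsf D_{k+1}^{k+1-p}\,\mathsf D_{k+2}^{p-k}\,s^p .
\]
In case (a), $\mathsf D_{k+1}$ stays bounded and $\mathsf D_{k+2}\to0$ as $\Gamma\to\infty$, while $p>k$. In case (b), $\mathsf D_i\le C\kappa^{i-1}\gamma^{2-i}$ for $i\in\{k+1,k+2\}$ and large $\Gamma$. This proves both claims about $Q$.

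We turn to the gap. If $4y/\Gamma^2\le3$ and $|x_m|\le\delta/4$, Jensen's inequality gives $F_{\mathbf 1}\ge m\psi(\delta/(2m))$. If $4y/\Gamma^2\ge3$, then $F_{\mathbf 1}\ge C_0\kappa\Gamma^2$, which is larger. The stated values follow, using $\psi_{\rm sat}(t)\ge\frac13\min\{\kappa t^2,\gamma|t|\}$.

Finally, $|\psi_{\rm sat}'|\le\gamma$. So in case (b), $\|\nabla f_\alpha\|\le C\gamma\sqrt m$ and $f_\alpha\le C\gamma\sqrt m\,\Gamma$ on $\|x\|\le\Gamma$. The terms with $\Psi$ cancel in $F_\alpha-F_{\mathbf 1}$, and the last claim follows.
\end{proof}

To \emph{split} a smooth chain, give $N_1=\lfloor N/2\rfloor$ clients the weight $N/N_1\le3$ on odd links and $0$ on even links. Give the other $N_2$ clients the weight $N/N_2$ on even links and $0$ on odd links. The average is $F_{\mathbf 1}$, and the condition on signals in Lemma~\ref{lem:hide}(ii) holds.

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{sec:lower}

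\begin{proof}
It suffices to treat each nonzero term of $\mathcal E$ separately.

\emph{First term.} Give every client the chain $F_{\mathbf 1}$ of Lemma~\ref{lem:smooth}(a), with $\kappa=c\beta$ and $m=KR+1$. Apply Lemma~\ref{lem:hide}(i).

\emph{Second term.} Do the same with Lemma~\ref{lem:kink} and $\gamma=a/4$.

\emph{Third term.} Let $d=1$ and $\bar\sigma=\sigma/\sqrt{NKR}$. Use identical clients and Gaussian noise of variance $\sigma^2$. Consider the two pairs of losses
\[
\frac\kappa2(W\mp B)^2\ \text{ with }\kappa=\min\Big\{\beta,\frac{\bar\sigma}{2B}\Big\},\qquad
\gamma|W\mp B|\ \text{ with }\gamma=\frac12\min\{a,\bar\sigma\}.
\]
Within each pair, the gradients differ by at most $\bar\sigma$. So the two transcripts have Kullback--Leibler divergence at most $1/2$, and total variation distance at most $1/2$. For one member of the pair, the output fails to have the sign of the minimizer with probability at least $1/4$. Thus
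\[
\mathfrak M\ge c\max\{\kappa B^2,\gamma B\}\ge c\min\{\bar\sigma B,\ \beta B^2+aB\}.
\]

\emph{Fourth term.} Split the chain of Lemma~\ref{lem:smooth}(a), with $\kappa=c\tau$ and $m=R+1$. Conditions \eqref{eq:A1} and \eqref{eq:A3} hold, because all Hessians have norm at most $C\kappa$ and $\tau\le\beta$. Apply Lemma~\ref{lem:hide}(ii).

\emph{Last term.} Let $m=\lceil8R\log(eN)\rceil$, and let $c_1$ be a small constant. We use two chains.
\begin{itemize}
\item The chain of Lemma~\ref{lem:kink} with $\gamma=c_1\min\{a,\omega\}$.
\item The chain $F_{\mathbf 1}$ of Lemma~\ref{lem:smooth}(b) with $\gamma=c_1\omega$ and $\kappa=c_2\beta_\omega$.
\end{itemize}
Since $\beta_\omega\le\beta$ and $\beta_\omega^p\le Q\omega^{p-1}$, both satisfy \eqref{eq:A1} and \eqref{eq:A2} when $c_2$ is small in terms of $c_1$ and $p$. Both have signals bounded by $c_1\omega$.

If $\sigma/\sqrt K\ge\zeta$, give the chain to every client and apply Lemma~\ref{lem:hide}(iii). Otherwise $\omega\le2\zeta$. Then Lemma~\ref{lem:mask} gives clients that satisfy \eqref{eq:A3}, and Lemma~\ref{lem:hide}(ii) applies. In either case, adding the two resulting bounds gives
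\begin{align*}
\mathfrak M&\ge c\min\Big\{\frac{\omega B}{\sqrt m},\frac{aB}{\sqrt m}\Big\}+c\min\Big\{\frac{\omega B}{\sqrt m},\frac{\beta_\omega B^2}{m^2}\Big\}\\
&\ge c\min\Big\{\frac{\omega B}{\sqrt m},\ \frac{aB}{\sqrt m}+\frac{\beta_\omega B^2}{m^2}\Big\}.
\end{align*}
This is the last term of $\mathcal E$, up to a factor $C\log^2(eN)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
We take $p=2$.

\emph{Upper bound.} The frozen estimator has error at most $C(\beta B^2/R^2+\sigma B/\sqrt{NKR})$, and the output $0$ has error at most $\beta B^2/2$. For the other branch of the minimum we may assume $\zeta>0$, since otherwise the plain estimator suffices.

We use the standard device of one model per client with a penalty on disagreement; compare \cite{llz20}. Equip $(\R^d)^N$ with the Euclidean norm $\|\mathbf W\|^2=\frac1N\sum_c\|W_c\|^2$, and let $\overline W$ be the mean of the $W_c$. With $\kappa=\zeta R/B$, put
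\[
\mathcal L(\mathbf W)=\frac1N\sum_c\Big[L_c(W_c)+\frac\kappa2\|W_c-\overline W\|^2\Big].
\]
This function is convex and $(\beta+\kappa)$-smooth. Its gradient has components $\nabla L_c(W_c)+\kappa(W_c-\overline W)$.

Run Algorithm~\ref{alg:main} on $\mathcal L$, with client $c$ holding component $c$ and with a shared index $J$. Use the local estimator with components $g_c(W_c)+\kappa(W_c-\overline Y)$. It needs no communication, its bias is at most $\kappa\|\mathbf W-\mathbf Y\|$, and its variance is at most $\sigma^2$. For $\Avg$, share $\overline W$ and let each client average $K$ calls. The epoch is then $(\kappa,\sigma/\sqrt K)$-accurate. By \eqref{eq:final}, with the comparison point $(U^*,\dots,U^*)$,
\[
\E\,\mathcal L(\mathbf U_T)-L(U^*)\le C\Big(\frac{(\kappa+\beta/K^2)B^2}{R^2}+\frac{\sigma B}{\sqrt{KR}}\Big).
\]
Convexity of each $L_c$ and the identity $\sum_c(W_c-\overline W)=0$ give
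\[
\mathcal L(\mathbf W)\ge L(\overline W)+\frac1N\sum_c\Big[\langle\nabla h_c(\overline W),W_c-\overline W\rangle+\frac\kappa2\|W_c-\overline W\|^2\Big]\ge L(\overline W)-\frac{\zeta^2}{2\kappa}.
\]
So the mean of the final models has the claimed error.

\emph{Lower bound.} The instances with identical clients in Section~\ref{sec:lower}, for $a=0$ and $Q=\infty$, belong to the present class. They give the first two terms of $\mathcal E'$, the second capped at $\beta B^2$. They also give $\min\{\beta B^2/R^2,\sigma B/\sqrt{KR}\}$, up to a factor $C\log^2(eN)$.

Now split the chain of Lemma~\ref{lem:smooth}(b), with $m=R+1$, $\kappa=c\beta$ and $\gamma=c\zeta/\sqrt m$. This instance also belongs to the class. Lemma~\ref{lem:hide}(ii) gives the bound $c\min\{\beta B^2/R^2,\zeta B/R\}$. Adding these bounds completes the proof.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

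For convex total losses, the value of local steps is governed by two numbers. One is the precision $\omega$ that a single client can reach in a round. The other is the curvature $\beta_\omega$ that it cannot resolve at this precision. For identical clients without kinks, any order of smoothness $p>1$ makes $\beta_\omega$ decay polynomially in $K$. The negative result of \cite{wbss21} therefore depends on assuming nothing more than a Lipschitz gradient.

The results have limits. The total loss must be convex, so Corollary~\ref{cor:growth} does not cover the non-convex losses allowed in \cite{lstz22}. Our algorithm is not \fedavg, and its tuning uses the parameters of the class. A factor of order $\log^2N$ remains between the bounds. The lower bounds need high dimension and an oracle that gives one gradient per sample, so they do not apply to methods that reuse smooth sample losses. We also leave open the exact rate when every client is convex and $\tau$, $\zeta$ and $Q$ all matter at once.

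\end{document}
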